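# The Complexity of Search with an External Critic: A Trichotomy and a Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitehead showed that a critic who says "yes" or "no" after each action makes search time independent of the size of the state space, provided that the learner can undo actions or restart. He suggested that generalization could replace these abilities. We determine exactly when it can. Our setting is the worst case over deterministic tasks with finitely many actions, in which a mistake adds at most one step to the distance from the goal.

Every class of hypotheses about optimal actions has an *effective branching factor* β. Fix the class, let i be the solution length, and let k be the depth of the state space. With a yes/no critic, the optimal expected search time is linear in i if β < 2. It is polynomial in k, and unbounded, if β = 2. It is Θ((β−1)^k) if β > 2, and then the critic saves at most a polynomial factor. For policy classes with at least 16 actions, the same three regimes occur on 1-step invertible tasks, possibly with a smaller exponential base.

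We also consider a critic who knows the task, shares randomness with the learner, and sends arbitrary messages through a channel of capacity C. For β ≥ 2, search time is independent of the state space if and only if C > ln(β/(2√(β−1))). On 1-step invertible tasks, every positive capacity suffices.

## Introduction

The aim of [Whitehead, 1991] was a learner whose search time depends on the length of the solution and on nothing else about the state space. That paper showed that an unbiased Q-learner performs a random walk, which can take time exponential in the depth. It then introduced *Learning with an External Critic* (LEC).

The difficulty with LEC is that a verdict concerns a state that the learner has already left. Whitehead's size-independent bounds therefore assume an inverse model or a restart. He conjectured that a function approximator, by carrying each verdict over to new states, would make these mechanisms unnecessary. He also raised the possibility of giving the critic a larger vocabulary.

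We analyze both proposals for every class of hypotheses and every learning algorithm. Tasks are deterministic, each mistake costs at most one unit of distance, and the learner has no inverse model and no restart. One number β, determined by the class, governs the worst-case expected search time. Constants in the following table depend on the class and the channel.

| Feedback | β < 2 | β = 2 | β > 2 |
|---|---|---|---|
| None | at most polynomial in k | polynomial in k | (β−1)^k, up to a polynomial factor |
| Yes or no | Θ(i) | between ik and O(k³ log 2k) | Θ((β−1)^k) |
| Correct actions, after the fact | Θ(i) | Θ(ik) | Θ((β−1)^k) |
| Any message, capacity C > 0, shared randomness | Θ(i) | Θ(i) | Θ(i) above the threshold; otherwise O(k) and unbounded in k |

A learner therefore does not have to learn the optimal policy in order to search quickly. It has to be right more than half the time. When β > 2, corrections that arrive after the fact leave the exponential rate of search unchanged. Any positive rate of information about the future removes the exponential.

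The body of the paper contains definitions and theorems. All proofs are in the appendix.

## Characterizing tasks and prior knowledge

**Definition 1 (task)** *A* task *is a finite deterministic state space with b ≥ 2 actions, a start state and a terminal goal state. It has* type (i,k) *if the start is at distance i ≥ 1 from the goal and every state is at distance at most k. An action is* optimal *if it reduces the distance. A task is* recoverable *if no action increases the distance by more than one. It is* 1-step invertible *if every move between non-goal states can be reversed by a single action.*

Invertible tasks, including Whitehead's homogeneous tasks, are recoverable.

The learner sees the name of its current state s and a feature φ(s) from a set X. It must act at every step. It may randomize, and its memory and computation are unrestricted.

**Definition 2 (class)** *A* label *is a nonempty set of actions. A* class *𝓗 is a nonempty set of maps from X to labels. A task is* consistent *with h ∈ 𝓗 if every action in h(φ(s)) is optimal at every non-goal state s. If all labels are singletons, 𝓗 is a* policy class.

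The learner knows 𝓗 but not h. Actions outside h(φ(s)) may also be optimal.

**Definition 3 (cover number)** *The* cover number *of a family 𝓕 of labels is the least ρ ≥ 1 for which some distribution p on actions has p(y) ≥ 1/ρ for every y ∈ 𝓕.*

For example, L distinct singletons have cover number L. Cover numbers take finitely many rational values in [1,b].

**Definition 4 (effective branching factor)** *Consider a tree with all leaves at depth n. Each internal node carries a feature x and a family 𝓕, and has one child for each y ∈ 𝓕. The class* shatters *the tree if, for every root-to-leaf path, some h ∈ 𝓗 satisfies h(x) = y all along that path.*

*Let d_ρ(𝓗) be the supremum of the depths of shattered trees whose families all have cover number greater than ρ. The* effective branching factor *is*

$$\beta(\mathcal H)=\min\{\rho\ge1: d_\rho(\mathcal H)<\infty\}.$$

The minimum exists because there are finitely many cover numbers and d_b = 0.

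A finite class has β = 1, since d₁ ≤ log₂|𝓗|. At the other extreme, suppose X is infinite and the learner knows only that b₋ of the b actions are optimal in each state. Then β = b/b₋.

**Definition 5 (search time)** *A* yes/no critic *says after each step whether the action was optimal. A* supervisor *also reveals h(φ(s)) for the state s just left.*

*Let T_none(i,k), T_yes(i,k) and T_sup(i,k) be the minimax expected numbers of steps to the goal with no critic, a yes/no critic and a supervisor. The worst case is over h ∈ 𝓗 and recoverable tasks of type (i,k) consistent with h. Search is* decoupled *if sup_k T(i,k) is finite for every i.*

Thus T_sup ≤ T_yes ≤ T_none. No bound is placed on the number of states. Unless we call a constant absolute, it may depend on b, the class, and the critic's noise or channel.

## Unaided Search Analysis

Consider a walk on {0,…,k} that steps down with probability 1/ρ and otherwise steps up, staying in place at k. Its expected time from i to 0 is

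$$W_\rho(i,k)=\sum_{z=1}^{i}g(z),\qquad g(z)=\rho\sum_{j=0}^{k-z}(\rho-1)^j. \tag{1}$$

This is Equation 6 of [Whitehead, 1991] with P₋ = 1/ρ and P₌ = 0. It has three regimes:

- For ρ < 2, it tends to ρi/(2−ρ) from below as k grows.
- For ρ = 2, it equals i(2k−i+1).
- For ρ > 2, it is Θ((ρ−1)^k).

Whitehead derived this expression for one algorithm without feedback. At ρ = β it bounds every algorithm, even under supervision.

**Theorem 6** *If 𝓗 shatters a tree of depth n ≥ 1 whose cover numbers are all at least ρ, then*

$$T_{\rm sup}(i,k)\ \ge\ \frac{W_\rho(i,k)}{1+W_\rho(k,k)/n}.$$

*Consequently T_sup(i,k) ≥ W_β(i,k) for every class.*

For β > 2, the proof gives tasks with O(k(β−1)^k) states on which search takes Ω((β−1)^k) steps. The time is then nearly linear in the size of the state space.

A learner with no feedback comes within a polynomial factor of this bound.

**Theorem 7** *Let d = d_β(𝓗). If β ≤ 2, then T_none(i,k) = O(k^{2d+2}). If β > 2, then T_none(i,k) = O(k^{d+3/2}(β−1)^k).*

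It remains to ask when a critic removes the dependence on k.

## Feedback for faster search

Three lines of earlier work bear on this question.

The first relies on returning to earlier states. Besides Whitehead's theorems, it includes the bounds of [Koenig and Simmons, 1993], which are polynomial in the number of states. It also includes graph search with advice [Miller and Pelc, 2015; Boczkowski *et al.*, 2016], where the searcher can retrace its steps.

The second reduces control to online prediction. If mistakes have bounded cost, a learner that makes few mistakes performs well [Ross *et al.*, 2011; Sekhari *et al.*, 2023]. For a policy class with finitely many actions, mistakes can be bounded exactly when the Littlestone dimension d₁ is finite, even with yes/no feedback [Littlestone, 1988; Daniely and Helbertal, 2013]. Linear search time for policy classes with β = 1 follows from this work.

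The dimensions d_ρ also come from online prediction. For policy classes they are the list Littlestone dimensions of [Moran *et al.*, 2023]. In general they are a form of the measure shattering dimension of [Raman *et al.*, 2024]; see also [Shao *et al.*, 2026]. Our learners use Littlestone's optimal algorithm, the expert construction of [Ben-David *et al.*, 2009], and Exp4 with implicit exploration [Auer *et al.*, 2002; Neu, 2015]. What is new here is the characterization of search time, including classes that cannot be learned online and state spaces in which the learner can discover how to go back.

The third line studies control with limited communication [Tatikonda and Mitter, 2004; Tishby and Polani, 2011]. Closest to our capacity theorem is [Gossner *et al.*, 2006], in which a player who foresees a random sequence signals it to a partner. We use its ideas of describing the next block during the current one and of keeping an information balance. In our problem the learner's actions determine which states must be described, and the source is an arbitrary class.

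## LEC Analysis

The main result says that generalization replaces an inverse model exactly when β < 2.

**Theorem 8** *For every class, on recoverable tasks, the following hold.*

1. *If β < 2, then*
$$\sup_k T_{\rm yes}(i,k)=\frac{\beta}{2-\beta}\,i+O\big(\sqrt{i\ln 2i}\big).$$
*A single learner achieves this without knowing i or k. The bound persists if each verdict is independently withheld with a fixed probability below 1, and otherwise reversed with a fixed probability below 1/2.*
2. *If β = 2, then i(2k−i+1) ≤ T_yes(i,k) ≤ O(k³ ln 2k).*
3. *If β > 2, then T_yes(i,k) = Θ((β−1)^k).*

*In particular, search with a yes/no critic is decoupled if and only if β < 2.*

Supervision does not move the boundaries between the regimes. It makes Whitehead's formula correct up to a constant in all three.

**Theorem 9** *With d = d_β(𝓗),*

$$W_\beta(i,k)\ \le\ T_{\rm sup}(i,k)\ \le\ W_\beta(i,k)+2d\,W_\beta(1,k).$$

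In applications the class may grow with the task. The next two results have absolute constants and so cover that situation.

**Theorem 10** *Suppose 2 ≤ ρ ≤ b and d_ρ(𝓗) is finite. Put Q = b⁴(d_ρ+1)k²(ρ−1)^k. Then T_yes(i,k) ≤ ckQ ln Q for an absolute constant c.*

**Corollary 11** *For every class, with T = T_sup(k,k) and an absolute constant c,*

$$T_{\rm yes}(i,k)\le c\,b^4k^3T^2\ln(bkT).$$

Thus, whenever supervision permits search in time polynomial in b and k from the farthest start, yes/no feedback does too.

The tasks behind Theorem 6 are not invertible. In an invertible task, the learner may discover an inverse by chance and go back to use what it has been told. A constant number of additional actions makes this unprofitable. Call an action *spare* at a node of a shattered tree if it belongs to no label of that node's family.

**Theorem 12** *Let ρ ≥ 2, and let m ≥ 2∑_{j=0}^{5}(ρ−1)^j be an integer. Suppose 𝓗 shatters arbitrarily deep trees in which every internal node has cover number at least ρ and at least m spare actions. Then, with a yes/no critic, the minimax search time on consistent 1-step invertible tasks of type (i,k) is at least W_ρ(i,k)/10.*

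**Corollary 13** *For a policy class with b ≥ 16, the minimax search time with a yes/no critic on 1-step invertible tasks is:*

- *Θ(i) if β = 1;*
- *between Ω(ik) and O(k³ ln 2k) if β = 2;*
- *2^{Θ(k)} if β ≥ 3.*

These lower-bound tasks are not homogeneous, and their terminal goal has many predecessors.

Having few parameters does not make β small.

**Corollary 14** *Let 𝓗 consist of the greedy policies of action-value functions that are affine in r real features, with ties broken by least index. Then β = 2 for r = 1, and β = b for r ≥ 2.*

With two features of unrestricted precision, a linear approximator therefore has the same effective branching factor as a lookup table.

## Instruction Analysis

The critics above speak about the past. We now allow the critic to say anything, and limit only the rate.

**Definition 15 (instructor)** *An* instructor *knows the task, sees the learner's states and actions, and shares with the learner a random seed that is independent of the task. After each step it sends one symbol through a finite memoryless channel of Shannon capacity C > 0 nats. Let T_C(i,k) be the minimax search time on consistent recoverable tasks, optimized over both the instructor and the learner.*

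Let kl(u‖v) be the relative entropy between coins of biases u and v. Define

$$q=\max\{u\in[1/\beta,1]:\mathrm{kl}(u\,\|\,1/\beta)\le C\},\qquad 
C^*=\begin{cases}0,&\beta\le2,\\[2pt] \ln\dfrac{\beta}{2\sqrt{\beta-1}},&\beta>2.\end{cases}$$

Then q > 1/2 exactly when C > C\*.

**Theorem 16** *For every class and every channel with C > 0, T_C(i,k) = O(k). Moreover:*

1. *If C > C\*, then sup_k T_C(i,k) is finite, and it equals (1+o(1)) i/(2q−1) as i → ∞.*
2. *If C ≤ C\*, then T_C(i,k) ≥ i ln(k/i), so search is not decoupled.*
3. *If C < C\*, then T_C(i,k) = Θ(k) for all i above a constant.*

*The lower bounds hold even if the learner also has a supervisor.*

For integer β > 2, the threshold is minus the logarithm of the spectral radius of simple random walk on the β-regular tree [Kesten, 1959]. With no prior knowledge, β = b. One noiseless bit per step then decouples search for up to 14 actions, but not for 15.

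The threshold arises because the learner drifts away from the goal while it listens. Invertibility gives it a place to wait.

**Theorem 17** *On 1-step invertible tasks, an instructor with any C > 0 permits expected search time O(i), with no prior knowledge and no inverse model.*

## Conclusions

For deterministic recoverable tasks, the effective branching factor determines whether a critic can decouple search from the state space. Below 2, a noisy and intermittent yes/no critic is enough. Above 2, even a supervisor leaves the exponential rate of Whitehead's random walk intact, and an instructor needs capacity above an explicit threshold.

Two gaps remain. At β = 2, we show that yes/no search is polynomial but do not find its exponent, which lies between 2 and 3 when i = k. For invertible tasks, we do not classify small action sets, and we identify the exponential base only when there are enough spare actions.

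## Appendix

Write τ for the time at which the goal is reached. Put λ = ρ−1 and f(z) = W_ρ(z,k), with f(z) = 0 for z ≤ 0. Equation (1) gives

$$g(k+1)=0,\qquad g(z)=\rho+\lambda g(z+1). \tag{2}$$

So a step from z that goes to z−1 with probability 1/ρ, and otherwise to min(k,z+1), lowers f by exactly 1 in expectation. The expected drop increases with the probability of going down.

### Proof of Theorem 6

By the minimax theorem, a family with cover number at least ρ carries a distribution under which each action lies in the random label with probability at most 1/ρ. Descend the shattered tree using these distributions. This gives a random path (x₁,Y₁),…,(x_n,Y_n), realized by some h ∈ 𝓗.

Define the *column task* as follows. Its states are pairs (t,z) with 1 ≤ t ≤ n+1 and 1 ≤ z ≤ k. Height z = 0 is the goal, and the start is (1,i). Column t has feature x_t. Actions in Y_t lead to (t+1,z−1), and all others lead to (t+1,min(k,z+1)). Column n+1 uses x₁ and Y₁ and leads into itself.

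Distance equals height, so the task is recoverable and consistent with h.

Before step t ≤ n, the learner's observations depend only on its own randomness and on Y₁,…,Y_{t−1}. Its action is therefore optimal with conditional probability at most 1/ρ. Stopping at min(τ,n) gives

$$f(i)\le E\min(\tau,n)+f(k)\Pr(\tau>n)\le(1+f(k)/n)\,E\tau. \tag{3}$$

Some task in the support is at least as hard as the average.

If β > 1, there are arbitrarily deep shattered trees with cover numbers at least β, because cover numbers take finitely many values. Let n → ∞. If β = 1, then W_β(i,k) = i and the bound is immediate. ∎

### Three learners

Fix ρ with d = d_ρ(𝓗) finite. For nonempty V ⊆ 𝓗, put V_{x,y} = {h ∈ V : h(x) = y} and

$$\mathcal F(V,x)=\{y:V_{x,y}\neq\emptyset,\ d_\rho(V_{x,y})=d_\rho(V)\}.$$

This family has cover number at most ρ. Otherwise we could join deepest trees for the classes V_{x,y} under a root x, and obtain a tree for V of depth d_ρ(V)+1. Fix a distribution p(V,x) that gives mass at least 1/ρ to every label in the family.

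The *informed learner* starts with V = 𝓗 and draws its action from p(V,x). A step is a *surprise* if h(x) ∉ 𝓕(V,x). After a surprise, and only then, it replaces V by V_{x,h(x)}.

**Lemma 18** *The informed learner has at most d surprises. At every other step, its action is optimal with conditional probability at least 1/ρ.*

*Proof.* The true h always remains in V, and each surprise lowers d_ρ(V). Whether a step is a surprise is determined before the action is drawn. At other steps, p(V,x) gives mass at least 1/ρ to h(x). ∎

A *script* for n steps is a set of at most d pairs (t,y) with distinct times. To run it, act as above, but replace V by V_{x_t,y} after step t when (t,y) is in the script. Ignore an update that would make V empty. There are N ≤ (n2^b)^d scripts. On every sequence of n features, some script reproduces the informed learner's distributions.

A *plan* is a script together with n numbers in [0,1] that determine the sampled actions. A plan is deterministic and needs no feedback. A random plan has a uniformly chosen script and independent uniform numbers.

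**Lemma 19** *From any state of a consistent task, a random n-step plan reaches the goal or takes at least j−d optimal actions with probability at least*

$$(n2^b)^{-d}\Pr(\mathrm{Bin}(n,1/\rho)\ge j).$$

*Proof.* Run the informed learner with the same numbers. Count a step as a success if its action is optimal, if it is a surprise, or if the goal has already been reached. By Lemma 18, the number of successes stochastically dominates the binomial, and at most d of them are surprises. Given the numbers, the random script reproduces this run with probability at least 1/N. ∎

Put ψ(u) = √(u ln(eu)), which is increasing and concave for u ≥ 1. Put d′ = max(d,1).

**Lemma 20** *Suppose the features x_t and the optimal sets, each containing h(x_t), are chosen adaptively before each action. Suppose each verdict is independently reversed with probability (1−κ)/2, where 0 < κ ≤ 1. There is a learner whose number M of non-optimal actions up to any bounded stopping time σ satisfies*

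$$EM\le(1-1/\rho)\,E\sigma+\frac{14\,b\sqrt{d'}}{\kappa}\,\psi(1+E\sigma).$$

*Proof.* First consider a block of n steps, and put η = √(d′ ln(en)/n). Let ξ_t^e be the distribution proposed by script e.

Let ℓ_t be 1 on hearing "no" and 0 otherwise. Given the past and the action a, its mean is

$$c_t(a)=(1-\kappa)/2+\kappa\,\mathbf 1\{a\text{ is not optimal}\}.$$

After σ, set all losses to zero.

The learner draws a_t from p_t = ∑_e w_t(e)ξ_t^e, where

$$w_t(e)\propto\exp\Big(-\eta\sum_{s<t}L_s^e\Big),\qquad L_t^e=\frac{\ell_t\,\xi_t^e(a_t)}{p_t(a_t)+\eta}.$$

The exponential weights inequality for nonnegative losses gives

$$\sum_t\sum_e w_t(e)L_t^e-\min_e\sum_tL_t^e\le\frac{\ln N}{\eta}+\frac\eta2\sum_t\sum_ew_t(e)(L_t^e)^2 .$$

We use three estimates.

- The sum ∑_e w_t(e)(L_t^e)² is at most 1/p_t(a_t), whose mean is at most b.
- The difference ℓ_t − ∑_e w_t(e)L_t^e is at most η/p_t(a_t), whose mean is at most ηb.
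- With u = ηℓ_tξ_t^e(a_t)/p_t(a_t), we have ηL_t^e ≤ u/(1+u) ≤ ln(1+u). So the conditional mean of exp(ηL_t^e) is at most exp(η⟨ξ_t^e,c_t⟩).

By the third estimate, exp(η∑_t(L_t^e − ⟨ξ_t^e,c_t⟩)) has mean at most 1 for each e. Summing over e and applying Jensen's inequality gives

$$E\max_e\sum_t\big(L_t^e-\langle\xi_t^e,c_t\rangle\big)\le\frac{\ln N}{\eta}.$$

Since ln N ≤ bd′ ln(en), these bounds combine to give

$$E\Big[\sum_t\ell_t-\min_e\sum_t\langle\xi_t^e,c_t\rangle\Big]\le\frac{2\ln N}{\eta}+\frac32\eta bn\le3.5\,b\sqrt{d'}\,\psi(n).$$

The offset (1−κ)/2 cancels in this difference. Some script reproduces the informed learner, and puts mass at most 1−1/ρ on non-optimal actions at all but min(d,n) steps. Also min(d,n) ≤ √(d′n) ≤ 0.5b√d′ ψ(n). So the block's expected number of mistakes exceeds 1−1/ρ times its expected length by at most 4b√d′ ψ(n)/κ.

Now use fresh blocks of lengths 1, 2, 4, …. The block of length 2^j begins only if σ ≥ 2^j. The values of ψ over the blocks begun therefore sum to at most 3.5ψ(1+σ). Jensen's inequality completes the proof. ∎

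### Proof of Theorem 7

Take ρ = β and run independent random plans one after another. A plan with j−d optimal actions lowers the distance by at least 2(j−d)−n. It therefore reaches the goal if 2j−n ≥ k+2d.

For β ≤ 2, take n = (k+2d)² and j = ⌈(n+√n)/2⌉. The binomial probability in Lemma 19 is bounded below by a positive constant. The expected time is O(n^{d+1}).

For β > 2, take the least n with (1−2/β)n ≥ k+2d, and put j = ⌈(1−1/β)n⌉. Then n = O(k) and 2j−n = k+O(1), so

$$\Pr(\mathrm{Bin}(n,1/\beta)=j)=\lambda^{n-2j}\Pr(\mathrm{Bin}(n,1-1/\beta)=j)=\Omega(\lambda^{-k}/\sqrt k).$$

Lemma 19 gives the stated time. ∎

### Proofs of Theorems 8 and 10

All the lower bounds follow from Theorem 6.

*The case β < 2.* Use Lemma 20 with ρ = β, replacing each withheld verdict by a fair coin. Let σ be τ truncated at an arbitrary time. Distance is nonnegative, so σ−2M ≤ i. Hence

$$(2/\beta-1)\,E\sigma\le i+\frac{28\,b\sqrt{d'}}{\kappa}\,\psi(1+E\sigma).$$

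This first gives Eσ = O(i), and substituting back gives the stated bound. Now remove the truncation.

*The case 2 ≤ ρ ≤ b.* The learner keeps a counter z, initially k. A "yes" lowers it by one, and a "no" changes it to min(k,z+1). The counter is never below the true distance, so it cannot reach 0 before the goal is reached.

For each value z, the learner runs a separate copy of the algorithm of Lemma 20, which acts only when the counter equals z. The separation matters because the lowest values are visited rarely. A single copy could make all of its excess mistakes there.

Truncate the run at an arbitrary time. Let n_z be the expected number of steps taken by copy z, and let u_z be its expected number of mistakes. Put n₀ = u₀ = 0.

The counter moves from z to z−1 at most once more often than it moves from z−1 to z. Hence

$$n_z-u_z\le1+u_{z-1}.$$

Put m_z = 1+max(n₀,…,n_z) and A = 29ρb√d′. Applying Lemma 20 to u_z and u_{z−1} gives

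$$m_z\le\lambda m_{z-1}+A\,\psi(m_z).$$

It follows that √m_z ≤ √(λm_{z−1}) + A√ln(em_z), and therefore

$$\sqrt{m_z}\le\lambda^{z/2}\Big(1+A\sum_{j=1}^z\lambda^{-j/2}\sqrt{\ln(em_j)}\Big). \tag{4}$$

Since λ ≥ 1, this yields m_z ≤ 4A²z²λ^z ln(em_z). So m_z is at most an absolute constant times Q_z ln Q_z, where Q_z = b⁴(d+1)z²λ^z. Summing over z and removing the truncation proves Theorem 10. Taking ρ = 2 proves part 2 of Theorem 8.

For part 3, take ρ = β > 2. The bound just proved gives ln(em_j) = O(j), so the sum in (4) is bounded by a constant. Hence m_z = O(λ^z), and the total time is O(λ^k). ∎

### Proof of Theorem 9

The lower bound is Theorem 6. For the upper bound, a supervisor supplies what the informed learner needs. Take ρ = β and evaluate f at the current distance.

At a step that is not a surprise, f falls by at least 1 in expectation. At a surprise, it rises by at most g(1). Hence Eτ ≤ f(i)+d(1+g(1)). Finally, 1 ≤ g(1) = W_β(1,k). ∎

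### Proof of Corollary 11

Choose ρ > 2 with (ρ−1)^k = 3T. If ρ ≥ b, apply Theorem 10 with b in place of ρ, using d_b = 0.

Otherwise, note that W_ρ(k,k) ≥ (ρ−1)^k = 3T. By Theorem 6, a shattered tree of depth n with cover numbers above ρ must satisfy T ≥ 1/(1/(3T)+1/n). So d_ρ ≤ 3T/2, and Theorem 10 applies. ∎

### Proof of Theorem 12

*The task.* Draw a path (x_t,Y_t) of length n as in the proof of Theorem 6. The states form a tree, with the start as its root on level 1.

A state on level t ≤ n has feature x_t. Its *hiding actions* are the first m spare actions at the t-th node of the path. At every such state except the root, one hiding action, chosen uniformly and independently, is the *back action* and leads to the parent.

Every other action a leads to a child of its own. That edge has sign Δ = −1 if a ∈ Y_t, and Δ = +1 otherwise. The root has height i, and a child of a state of height z has height min(k,z+Δ). States of height 0 have no children and are merged into the goal.

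A state beyond level n has feature x₁. Actions in Y₁ lead to a single child whose height is one less. One action outside Y₁ leads back, and the remaining actions are loops.

This task is finite, invertible and consistent with the hypothesis that realizes the path. Distance equals height. We consider only the first n steps.

*A score.* We use the following terms.

- A *discovery* is the first use of a state's back action.
- A *guess* is the first use of a hiding action at a non-root state whose back action is undiscovered.
- A guess is *early* if fewer than m/2 guesses have preceded it at that state.
- An edge is a *record* if it is the first edge traversed between its two levels.

The score S starts at 0 and changes as follows.

- (a) An early guess adds −5 if it is a discovery, and +1 otherwise.
- (b) Any other step that traverses a record edge for the first time adds the sign of that edge.
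- (c) All other steps add 0.

Which case applies is determined by the past and the chosen action. In case (a), the increment −5 has conditional probability at most 2/m. In case (b), the learner has no information about Y_t beyond Y₁,…,Y_{t−1}, so the increment −1 has conditional probability at most 1/ρ. The first traversal of a record edge adds its sign in both cases.

*Claim.* Let P be the tree path from the root to the learner at time t, and let w be a state on P. Then there is a time s ≤ t, with s = 0 if w is the root, such that

$$S_t-S_s\le\sum_{e\in P\text{ below }w}\Delta_e . \tag{5}$$

Call an edge *clean* if it is a record and the back action at its lower end is undiscovered at time t. Every clean edge lies on P. Let s be the time just after the traversal of the last clean edge above w, or 0 if there is none.

After time s the learner stays below that edge. No edge on a deeper level was traversed before time s.

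Consider only the edges first traversed after s. Let ℓ of them lie on P, and let B be the number of discoveries after s. At most B of these edges lie off P, because the learner has returned along each of them. At least ℓ of the edges are records, one for each of the ℓ levels crossed. So at most B are not records, and at most 2B are not clean.

By the choice of s, all the clean ones lie below w. Let Σ be the sum of their signs, and let B₁ be the number of early discoveries after s. The right side of (5) is at least Σ−2B. The left side is at most Σ+2B−5B₁.

A discovery that is not early requires previous discoveries at m/2 or more children of its state. Hence B−B₁ ≤ 2B/m. Since m ≥ 12, we get 5B₁ ≥ 4B, which proves the claim.

*Comparison with the walk.* The learner's height is the minimum of i+∑_{e∈P}Δ_e and the numbers k+∑_{e∈P below w}Δ_e. By (5), it is at least

$$Z_t=\min\Big(i+S_t,\ \min_{s\le t}(k+S_t-S_s)\Big).$$

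This process starts at i, receives the increments of S, and is capped at k.

While Z_t > 0, a step of kind (b) or (c) lowers f(Z_t) by at most 1 in expectation. For kind (a), put Λ = 1+λ+…+λ⁵ ≤ m/2. By (2),

$$f(z)-f(z-5)\le(\Lambda-1)\,g(z+1)+5\rho(1+\lambda+\dots+\lambda^4).$$

The expected drop is therefore at most

$$\Big(\frac{2\Lambda}{m}-1\Big)g(z+1)+\frac{5\rho(1+\lambda+\dots+\lambda^4)}{\Lambda}\le\frac{5\rho}{\lambda}\le10 .$$

Stop when Z_t ≤ 0 or t = n, which happens no later than τ. As in (3), we get f(i) ≤ (10+f(k)/n)Eτ. Let n → ∞. ∎

### Proofs of Corollaries 13 and 14

For a policy class, cover numbers are family sizes, so β is an integer. The upper bounds in Corollary 13 follow from Theorem 8.

If β = 2, prune the shattered trees to two labels per node, and apply Theorem 12 with ρ = 2 and m = 12. If β ≥ 3, prune to three labels and take ρ = 2.03 and m = 13. This choice is allowed because ∑_{j=0}^{5}1.03^j < 6.5. ∎

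For Corollary 14 with r ≥ 2, fix distinct unit vectors v₁,…,v_b, and consider the action-values ⟨v_a,x−θ⟩. Suppose θ is known to lie in a nonempty open set U, and present any x ∈ U. For each a, the points θ ∈ U at which a wins strictly form an open set. It is nonempty, since it contains x−εv_a for small ε. Repeating this gives b-ary shattered trees of every depth, so β = b.

For r = 1, the same argument with two actions and the vectors ±1 gives β ≥ 2. In the other direction, each action is greedy on an interval. Predict with the list of labels at the nearest earlier feature on each side, counting an equal feature as nearest. This list misses only when a label appears for the first time, which happens at most b times. A shattered tree of depth b+1 with at least three labels per node would force b+1 misses. Hence d₂ ≤ b. ∎

### Proof of Theorem 16

We use two facts about finite memoryless channels [Gallager, 1968].

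- At every rate below C there are block codes whose maximal error probability tends to zero.
- There is an output distribution ν such that, for every input symbol, the output has relative entropy at most C from ν.

Let J(u) = kl(u‖1/β) for u ≥ 1/β, and let J(u) = 0 otherwise. This function is convex.

*The bound O(k).* The learner repeats a fixed action for O(k) steps. The instructor computes where these steps will end. During them it transmits a shortest path from that state, which is one of b^k messages, with error probability at most 1/2. The learner follows the decoded path, and the procedure repeats if necessary.

*The upper bound in part 1.* Fix q′ ∈ (1/2,q), choose J(q′) < C′ < C″ < C, and put d = d_β. Call an n-step plan *good* for a state if, from that state, it reaches the goal or lowers the distance by at least

$$G=(2q'-1)n-2d.$$

By Lemma 19 and the usual binomial estimate, a random plan is good with probability at least e^{−C′n} for all large n.

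Divide time into blocks of length n. For each block, the shared seed supplies a fresh list of ⌈e^{C″n}⌉ independent random plans. The first block uses a default plan.

At the start of block j, the instructor sees the true state. It predicts the state at the end of the block, assuming that the learner is running the intended plan. It looks in the list for block j+1 for a plan that is good for the predicted state, and transmits its index during block j.

Say that block j *fails* if there is no such plan or if the index is decoded wrongly. For any ε > 0 and large n, this has conditional probability at most ε. Block j+1 is good whenever neither block j−1 nor block j fails.

Let K be the number of blocks begun, truncated arbitrarily. The expected number of them that are not good is at most 1+2εEK. Each of those raises the distance by at most n. Hence

$$G\,(EK-1)-2n(1+2\varepsilon EK)\le i,$$

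and, for small ε and large n,

$$E\tau\le\frac{i+3n}{2q'-1-2d/n-4\varepsilon}.$$

We may take q′ close to q, ε small and n large, all independently of i and k.

*The lower bounds in parts 1 and 2.* The case β = 1 is immediate. Otherwise use the column task with ρ = β and n = k.

Let 𝒢_t consist of the seed, the learner's randomness, the labels Y₁,…,Y_{t−1} and the first t−1 channel outputs. It determines a_t and whether the goal has been reached. Put q_t = Pr(a_t ∈ Y_t | 𝒢_t).

Let R_t ≥ 0 be the relative entropy of the law of (Y_t,…,Y_n) given 𝒢_t from its law given only Y₁,…,Y_{t−1}. Then R₁ = 0.

By the chain rule, revealing Y_t lowers R_t in expectation by the relative entropy between the two laws of Y_t. By data processing, this is at least J(q_t). The next channel output raises R_t in expectation by a conditional mutual information, which is at most C.

For σ = min(τ,t) with t ≤ k−i, it follows that

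$$E\sum_{s\le\sigma}J(q_s)\le C\,E\sigma .$$

Convexity gives E∑_{s≤σ}q_s ≤ qEσ. The cap at k has no effect during these steps. With v = max(2q−1,0), the expected height at time σ is therefore at least i−vEτ. That height is at most (i+t)𝟏{τ>t}. Hence

$$\Pr(\tau>t)\ge\frac{i-vE\tau}{i+t}.$$

Sum over t = 0,…,k−i, and put Γ = ∑_{j=i}^{k}1/j ≥ ln(k/i). This gives

$$E\tau\ge\frac{i}{v+1/\Gamma}.$$

Taking v = 0 proves part 2. Letting k → ∞ proves the lower bound in part 1.

*The lower bound in part 3.* Use the same task. Let 𝒜_t be the event that the learner takes t steps and at least half of them are optimal.

If the channel outputs were independent samples from ν, each action would be optimal with conditional probability at most 1/β. Since C\* = kl(1/2‖1/β), Chernoff's bound would then give Pr(𝒜_t) ≤ e^{−C\*t}.

Under the true channel, the log-likelihood ratio against those samples has bounded increments with conditional mean at most C. By Azuma's inequality, it exceeds t(C+C\*)/2 with exponentially small probability. Changing measure gives Pr(𝒜_t) ≤ 2e^{−ct} for a constant c > 0.

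A run that reaches the goal at a time t < k never has height k. It must therefore have t ≥ i and satisfy 𝒜_t. Thus Pr(τ<k) ≤ ∑_{t≥i}2e^{−ct}, which is at most 1/2 when i is above a constant. Then Eτ ≥ k/2. ∎

### Proof of Theorem 17

The learner works in phases. It first acts uniformly at random until it is in the state that it occupied two steps earlier in the phase. By invertibility, this takes at most b+1 steps in expectation, unless the goal is reached sooner. It now knows a cycle of length two.

It repeats this cycle a constant number of times. Meanwhile the instructor transmits the first n = 4(b+1) actions of a shortest path, padded if necessary, with error probability at most 1/8. The learner then executes the decoded actions.

Count a correctly decoded message as n units of progress. The expected progress in a phase is at least

$$\tfrac78n-\tfrac18n-(b+1)=2(b+1).$$

Total progress counted in this way is at most i+n. So the expected number of phases is O(i), and each phase has bounded conditional expected length. ∎
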